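\documentclass{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Sharp Asymptotics for Large Loss Systems with Adaptive Multiserver Jobs and Limited System Access}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a loss system with $n$ servers in which an arriving job samples $k=k(n)$ servers, takes up to $d$ idle ones among them, and is sped up linearly. Arrivals are Poisson, job sizes are exponential, $d\ge2$ is fixed, $k=o(n)$, and the load is $1-\beta n^{-\alpha}$ with $\alpha\ge0$. For $0<\alpha<1$, $k=n^\alpha\log n$ and large enough $\beta$, Ghanbarian, Mukhopadhyay, Guillemin and Mazumdar bounded both the blocking probability and the excess of the mean response time over $1/d$ by $O(n^{-(1-\alpha)/2})$.

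We show that both quantities vanish if and only if $k\to\infty$, whatever the value of $\alpha$. We find their leading terms, constants included, for every diverging $k=o(\sqrt n)$. We do the same for larger $k$ if $\alpha>1/2$, or if $\alpha=1/2$ and $k/(\sqrt n\log n)$ has a limit other than $1/(2\beta)$. For larger $k$ and $\alpha<1/2$ both quantities decay faster than any power of $n$, and we find the exponent. One consequence is that for $\alpha\ge1/2$ and $\sqrt n\log n\ll k\ll n$, the blocking probability is of strictly smaller order than with access to all servers. The proofs combine Stein's method with a rearrangement inequality for the stationary process.
\end{abstract}

\section{Introduction}

Suppose that jobs with exponential sizes reach a pool of $n$ unit-rate servers in a Poisson stream of rate $n\lambda$, where $\lambda=1-\beta n^{-\alpha}$. Each job inspects $k$ randomly chosen servers and occupies the idle ones among them, up to a limit of $d$. On $i$ servers it runs $i$ times faster, and if it finds no idle server it is lost. Performance is measured by the blocking probability $P_b$ and by $\Delta=\E[D]-1/d$, where $D$ is the response time of an accepted job. How large must $k$ be for both to vanish, and how fast do they then vanish?

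This model of \emph{adaptive multiserver jobs} is due to Ghanbarian, Mukhopadhyay, Guillemin and Mazumdar~\cite{GMGM}, who take $\alpha<1$. For full access, $k=n$, they obtain $P_b=O(n^{-1/2})$ and $\Delta=O(1/n)$. Their main theorem on limited access \cite[Theorem~9]{GMGM} takes $k=n^\alpha\log n$, requires $\beta>2(\alpha(d-1)+1)$ if $\alpha>0$, and states that
\begin{equation}\label{eq:old}
P_b=O\big(n^{-(1-\alpha)/2}\big),\qquad \Delta=O\big(n^{-(1-\alpha)/2}\big).
\end{equation}
They also describe $k=\omega(n^\alpha)$ as a necessary condition for asymptotic optimality. As $\alpha\to1$, this asks for a sample of nearly the whole system, while \eqref{eq:old} becomes trivial. We show that neither effect is present in the system itself.

\subsection{Contributions}

Throughout, $d\ge2$, $\alpha\ge0$ and $\beta>0$ are fixed, with $\beta<1$ if $\alpha=0$, and $k=o(n)$.

\begin{itemize}
\item Both $P_b$ and $\Delta$ tend to zero if and only if $k\to\infty$ (Theorem~\ref{thm:iff}). In particular, $k=\omega(n^\alpha)$ is not needed when $\alpha>0$.

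\item We obtain the leading terms of $P_b$ and $\Delta$ for diverging $k=o(\sqrt n)$ and every $\alpha$ (Theorem~\ref{thm:small}). For larger $k$ we obtain them when $\alpha>1/2$, and when $\alpha=1/2$ and $k/(\sqrt n\log n)$ converges in $[0,\infty]$ to a value other than $1/(2\beta)$ (Theorems~\ref{thm:super} and~\ref{thm:HW}). The constants are explicit, except in Theorem~\ref{thm:HW}, where the constant is a stationary mean of a given diffusion. For larger $k$ and $\alpha<1/2$ we obtain the leading terms of $\log P_b$ and $\log\Delta$ (Theorem~\ref{thm:light}). For the sample size $k=\lceil n^\alpha\log n\rceil$ of~\cite{GMGM} and any $\beta>\alpha$, the following exact orders replace \eqref{eq:old}.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|c|c}
 & $P_b$ & $\Delta$\\ \hline
$0<\alpha<1/2$ & $n^{-\beta}$ & $n^{-\beta}(\log n)^{d-1}$\\
$\alpha=1/2$ & $n^{-1/2}(\log n)^{-(d-1)}$ & $n^{-1/2}$\\
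$1/2<\alpha<1$ & $n^{-1/2}(\log n)^{-(d-1)/2}$ & $n^{-1/2}(\log n)^{(d-1)/2}$
\end{tabular}
\end{center}

\item For $\alpha\ge1/2$ and $k=\omega(\sqrt n\log n)$ we have $P_b=o(n^{-1/2})$, whereas full access gives $P_b=\Omega(n^{-1/2})$ (Corollary~\ref{cor:full}). Under sampling, jobs begin to receive $d-1$ servers well before idle servers run out, so congestion is absorbed by slowdown rather than by loss.
\end{itemize}

The main difficulty is feedback. A job that receives fewer than $d$ servers stays longer, and so causes further shortages later. Lemma~\ref{lem:rearr} shows that in steady state this delayed effect is, up to fluctuations, no stronger than the immediate saving of servers.

\subsection{Related Work}

The closest work is~\cite{GMGM}, and we know of no later improvement of \eqref{eq:old}. Its sequel~\cite{GMMG} treats concave speed-up with full access. Recent mean-field optimality results cover malleable jobs~\cite{LHB} and reusable resources with dispatchers that see only a sample of the servers~\cite{Gur}.

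For one-server jobs, loss systems with a fixed sample size are described by a mean-field fixed point~\cite{MKMG}, of which \eqref{eq:phi} below is the simplest case. Mukherjee, Borst, van Leeuwaarden and Whiting~\cite{MBLW} show that any diverging sample size makes the loss probability of such jobs vanish. They also show that in the Halfin--Whitt regime a sample of size $\omega(\sqrt n\log n)$ matches the Erlang loss system. Theorem~\ref{thm:iff} is a multiserver analogue of their first result. Corollary~\ref{cor:full} shows that the second does not carry over to $d\ge2$.

Our heavy-traffic limits resemble those of join-the-shortest-queue. The diffusion in Theorem~\ref{thm:HW} has the form of the one found by Eschenfeldt and Gamarnik~\cite{EG} and studied in steady state by Braverman~\cite{Bra}, with different coefficients. In Theorem~\ref{thm:super}, fast fluctuations of the idle servers average to a drift proportional to $1/x$. That mechanism was identified by Gupta and Walton~\cite{GW} and by Zhao, Banerjee and Mukherjee~\cite{ZBM}. The idea of bounding a delayed monotone feedback by rearrangement comes from the stability theory of Zames and Falb~\cite{ZF}. The total number of jobs is already used as a Lyapunov function in~\cite{GMGM}.

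\subsection{General Notation and Organization}

Limits are taken as $n\to\infty$, and inequalities are asserted for large $n$. The letters $C,c$ stand for positive constants that do not depend on $n$ and may change from line to line. We write $f\sim g$ if $f/g\to1$, $\E[Y;\mathcal A]=\E[Y\ind_{\mathcal A}]$, and $\|Y\|_r=(\E|Y|^r)^{1/r}$. Logarithms are natural.

Section~\ref{sec:model} sets up the model and the rearrangement inequality. Sections~\ref{sec:small} and~\ref{sec:large} treat the overlapping ranges $k=o(\sqrt n)$ and $k\ge\sqrt n/\log n$. Section~\ref{sec:opt} draws the consequences, and Section~\ref{sec:concl} concludes. Elementary bounds and standard tools are collected in the appendix.

\section{System Model}\label{sec:model}

Jobs arrive in a Poisson stream of rate $\Lambda=n\lambda$ and have independent exponential sizes of mean one. Each job samples $k$ servers uniformly without replacement. If $j\ge1$ of them are idle, it holds $i=\min(j,d)$ of them for a time equal to its size divided by $i$. If $j=0$, it is blocked. This is the greedy scheme of~\cite{GMGM}. Unless stated otherwise, $k\to\infty$ and $k=o(n)$. We put
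\[
a=n-\Lambda=\beta n^{1-\alpha},\qquad m=n/k,\qquad K_d=(d-1)\,d!.
\]

Let $X_i$ be the number of jobs that hold $i$ servers. The vector $(X_1,\dots,X_d)$ is a finite Markov chain that can reach the empty state from every state. It therefore has a unique stationary law, under which all expectations are taken. Define
\[
I=n-\sum_{i=1}^d iX_i,\qquad Q=\sum_{i=1}^{d-1}(d-i)X_i,\qquad F=\sum_{i=1}^{d-1}i(d-i)X_i,\qquad W=d\sum_{i=1}^dX_i-n .
\]
Thus $I$ counts the idle servers and $Q$ counts the servers that the running jobs are short of. We have $W=Q-I$ and $F\ge Q\ge W^+$. With $y$ servers idle, a sample contains exactly $i$ idle servers with probability
\[
A_i(y)=\binom yi\binom{n-y}{k-i}\Big/\binom nk,\qquad 0\le i<d .
\]
Let $B=\sum_{i=0}^{d-1}A_i$ and $g=\sum_{i=0}^{d-1}(d-i)A_i\le dB$. Write $p_i=\E[A_i(I)]$ and $p=\E[B(I)]$, so that $P_b=p_0$.

The coordinate $X_i$ decreases at rate $iX_i$. It increases at rate $\Lambda A_i(I)$ if $i<d$, and at rate $\Lambda(1-B(I))$ if $i=d$. Hence the generator $G$ satisfies
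\begin{equation}\label{eq:drift}
\begin{aligned}
GI&=\Lambda g(I)+d(a-I)-F,\\
GQ&=\Lambda\big(g(I)-dA_0(I)\big)-F,\\
GW&=d\big(I-a-\Lambda A_0(I)\big).
\end{aligned}
\end{equation}
The total jump rate is at most $2n$, and $I,Q,W$ jump by at most $d$. We use these two facts in every Taylor expansion below. To \emph{test} a function $f$ means to use the identity $\E[Gf]=0$. Testing $W$ and the $X_i$ gives
\begin{equation}\label{eq:means}
\E[I]=a+\Lambda p_0,\qquad \E[iX_i]=\Lambda p_i\quad(1\le i<d),\qquad \E[dX_d]=\Lambda(1-p),
\end{equation}
and Little's law gives
\begin{equation}\label{eq:delta}
\Delta=\frac{\E[Q]}{d\Lambda(1-p_0)}=\frac1{1-p_0}\sum_{i=1}^{d-1}\Big(\frac1i-\frac1d\Big)p_i .
\end{equation}

The following properties of the sampling probabilities are proved in Appendix~\ref{app:tail}. Here $(x)_i=x(x-1)\cdots(x-i+1)$.

\begin{lem}\label{lem:hyp}
Let $z=y/m$ and $0\le i<d$.
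\begin{enumerate}[(a)]
\item $A_0$ is convex, $A_0$ and $B$ are nonincreasing, and $A_i$ is nonincreasing on $y\ge dm$.
\item $A_0(y)\le(1-y/n)^k$, $\;B(y)\le k^d(1-y/n)^{k-d}$, and $B(y)\le C(1+z)^{d-1}e^{-z}$.
\item For $y\le n-k$ we have $A_i(y)/A_0(y)=\binom yi(k)_i/(n-y-k+i)_i$.
\item Fix $\eta>0$. Uniformly in $y\le(1-\eta)n$,
\[
\log A_0(y)=\big(1+O(k/n)\big)\,k\log(1-y/n),\qquad B(y)\le C(1+z)^{d-1}A_0(y),
\]
and $A_i(y)/A_0(y)\sim\frac1{i!}\big(\frac{ky}{n-y}\big)^i$ if also $y\to\infty$.
\end{enumerate}
\end{lem}

\subsection{Comparison with a pure loss system: The Rearrangement Approach}

If every accepted job took $d$ servers, the drift of $I$ would be $d(a-I+\Lambda A_0(I))$. The true drift has two more terms, the immediate saving $\Lambda(g-dA_0)(I)$ and the delayed cost $-F$. Each has a much larger mean than the blocking term, so they must be compared with each other.

Let $\varepsilon_0=e^{-2d}/2$ and $\tilde A_0=\min(A_0,\varepsilon_0)$. By Lemma~\ref{lem:hyp}(d), $A_0(y)\ge2\varepsilon_0$ for $y\le dm$. By Lemma~\ref{lem:hyp}(b), we can fix a constant $z_0>d$ such that $y_0=\lceil z_0m\rceil$ satisfies $B(y_0)\le\varepsilon_0$.

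\begin{lem}\label{lem:rearr}
There is a random variable $M$, with $\PP(|M|>x)\le Ce^{-cx^2/n}$ for all $x\ge0$, that has the following property. For every nonincreasing $\psi:\mathbb R\to[0,\infty)$ that is constant on $(-\infty,y_0]$,
\[
d\,\E\big[\psi(I)\big(a-I+\Lambda\tilde A_0(I)\big)\big]\le 2dn\,\E\big[\psi(I-d)-\psi(I+d)\big]+\E[\psi(I)M].
\]
\end{lem}

\begin{proof}
Run the stationary chain on the whole time axis, with $I=I(0)$. Let $N_i$ be the compensated jump process of $X_i$, so that $\mathrm dX_i=(\Lambda A_i(I)-iX_i)\dd\tau+\mathrm dN_i$ for $1\le i<d$. Solving this linear equation gives
\[
X_i(0)=\Lambda\int_0^\infty e^{-i\tau}A_i(I(-\tau))\dd\tau+M_i,\qquad M_i=\int_{-\infty}^0e^{i\tau}\dd N_i(\tau).
\]
Set $M=\sum_{i=1}^{d-1}i(d-i)M_i$. Its tail bound is proved in Appendix~\ref{app:tail}.

For $1\le i<d$ let $\hat A_i(y)=A_i(y)+A_i(y_0)\ind(y<dm)$. By Lemma~\ref{lem:hyp}(a), $\hat A_i\ge A_i(y_0)$ on $y\le y_0$, and $\hat A_i$ is nonincreasing on $y\ge y_0$. Thus $\psi(y)>\psi(y')$ implies $\hat A_i(y)\ge\hat A_i(y')$. It follows that, of any two sets $\{\psi>u\}$ and $\{\hat A_i>v\}$ in $\{0,\dots,n\}$, one contains the other. Since $I(-\tau)$ has the law of $I$,
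\[
\PP\big(\psi(I)>u,\ \hat A_i(I(-\tau))>v\big)\le\min\big\{\PP(\psi(I)>u),\ \PP(\hat A_i(I)>v)\big\}=\PP\big(\psi(I)>u,\ \hat A_i(I)>v\big).
\]
Integrating over $u,v>0$ and using $A_i\le\hat A_i$ gives $\E[\psi(I)A_i(I(-\tau))]\le\E[\psi(I)\hat A_i(I)]$. Moreover,
\[
\sum_{i=1}^{d-1}(d-i)\hat A_i(y)\le g(y)-dA_0(y)+d\varepsilon_0\ind(y<dm)\le g(y)-d\tilde A_0(y).
\]
Therefore $\E[\psi(I)F]\le\Lambda\E[\psi(I)(g-d\tilde A_0)(I)]+\E[\psi(I)M]$. Finally, testing a primitive of $\psi$ evaluated at $I$ gives
\[
\E[\psi(I)\,GI]\le2dn\,\E[\psi(I-d)-\psi(I+d)].
\]
Substituting \eqref{eq:drift} and the bound on $\E[\psi(I)F]$ proves the lemma.
\end{proof}

\section{Limited System Access: Small Samples}\label{sec:small}

Extend $A_0$ to $[0,n]$ by linear interpolation. Let $y_*$ be the unique solution of $y=a+\Lambda A_0(y)$, and put $p_*=A_0(y_*)$ and $z_*=y_*/m$. If $z_*$ were bounded along a subsequence, Lemma~\ref{lem:hyp}(d) would give $p_*\ge c$, and then $z_*\ge\lambda kp_*\to\infty$. Hence $z_*\to\infty$ and $p_*\to0$, and $y_*/n=1-\lambda+o(1)$ stays away from $1$. We first show that $I$ rarely falls far below $y_*$.

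\begin{lem}\label{lem:lower}
We have $p_0\ge p_*$. Moreover, $\|(y_*-I)^+\|_r\le C\sqrt{rn}$ for all integers $r\ge2$, with $C$ independent of $r$.
\end{lem}

\begin{proof}
By \eqref{eq:means} and Jensen's inequality, $\E[I]-a\ge\Lambda A_0(\E[I])$. Hence $\E[I]\ge y_*$, which is the same as $p_0\ge p_*$.

Let $U=(y_*-\max(I,y_0))^+$ and $u=\|U\|_r$, and apply Lemma~\ref{lem:rearr} with $\psi(I)=U^{r-1}$. If $U>0$, then $I<y_*$ and $\tilde A_0(I)\ge p_*$, so $a-I+\Lambda\tilde A_0(I)\ge y_*-I\ge U$. Since $\|M\|_r\le C\sqrt{rn}$, H\"older's inequality gives
\[
d\,u^r\le4d^2rn\,(u+d)^{r-2}+C\sqrt{rn}\,u^{r-1}.
\]
If $u\ge dr$, then $(u+d)^{r-2}\le e\,u^{r-2}$, and so $u\le C\sqrt{rn}$. Otherwise $u\le\min(dr,n)\le\sqrt{drn}$. Finally, $(y_*-I)^+\le2U$ because $y_*\ge2y_0$.
\end{proof}

\begin{thm}\label{thm:small}
Let $\alpha\ge0$, $k\to\infty$ and $k=o(\sqrt n)$. Let $\phi\in(0,1)$ be the solution of
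\begin{equation}\label{eq:phi}
\phi=\big(\lambda(1-\phi)\big)^k,
\end{equation}
and let $\zeta=k(\phi^{-1/k}-1)$. Then $P_b\sim\phi$ and $\Delta\sim\phi\,\zeta^{d-1}/K_d$, and both tend to zero.
\end{thm}

\begin{proof}
Since $k^2/n\to0$, Lemma~\ref{lem:hyp}(d) gives $p_*\sim(1-y_*/n)^k=(\lambda(1-p_*))^k$. The function $\log x-k\log(\lambda(1-x))$ vanishes at $\phi$ and increases at least as fast as $\log x$. Hence $p_*\sim\phi$, and so $\zeta\sim ky_*/(n-y_*)=\Theta(z_*)$.

Let $T=(y_*-I)^+/m$. Lemma~\ref{lem:lower} gives $\|T\|_r\le C\sqrt r\,k/\sqrt n$, so $\E[e^{\theta T}]\to1$ for each fixed $\theta$. By Lemma~\ref{lem:hyp}(b),
\[
A_0(I)\le(1-y_*/n)^k\Big(1+\frac{(y_*-I)^+}{n-y_*}\Big)^k\le(1+o(1))\,p_*e^{CT}.
\]
Together with $p_0\ge p_*$, this proves $p_0\sim p_*\sim\phi$.

Now fix a small $\varepsilon>0$. On $\{I<(1-\varepsilon)y_*\}$ we have $T>\varepsilon z_*$. Lemma~\ref{lem:hyp}(d) and the last display give
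\[
\E[B(I);I<(1-\varepsilon)y_*]\le Cz_*^{d-1}e^{-\varepsilon z_*}p_*\,\E[e^{(C+1)T}]=o(p_*).
\]
On $\{I>(1+\varepsilon)y_*\}$ we have $B(I)\le B(\lceil(1+\varepsilon)y_*\rceil)\le Cz_*^{d-1}e^{-\varepsilon z_*}p_*=o(p_*)$. In the remaining range, $A_i(I)/A_0(I)=(1+O(\varepsilon))\zeta^i/i!$. Letting $\varepsilon\downarrow0$ gives $p_i\sim\phi\zeta^i/i!$. As $\zeta\to\infty$, the term $i=d-1$ dominates \eqref{eq:delta}. Lastly, $\phi\zeta^{d-1}\le Cz_*^{d-1}e^{-z_*}\to0$.
\end{proof}

\begin{remark}\label{rem:phi}
Suppose that $k(1-\lambda)/\log k\to\rho\in[0,\infty]$. If $\rho>1$, then $k\phi\le k\lambda^k\to0$, so $\phi\sim\lambda^k$. If $\rho<1$, comparing the two sides of \eqref{eq:phi} at constant multiples of $(\log k)/k$ gives $\phi\sim(1-\rho)(\log k)/k$. For $\alpha>0$ we have $\zeta\sim\log(1/\phi)$.

For $\alpha=0$ and $k=\lceil\log n\rceil$ we get $P_b=\Theta(n^{\log(1-\beta)})$. So \eqref{eq:old} also needs a lower bound on $\beta$ when $\alpha=0$.
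\end{remark}

\section{Limited System Access: Large Samples}\label{sec:large}

In this section $\sqrt n/\log n\le k=o(n)$. Fluctuations of $I$ of order $\sqrt n$ may now change $A_0(I)$ by a large factor, so the fixed point \eqref{eq:phi} is no longer enough.

\subsection{Loads below the Halfin--Whitt regime}

For $\alpha<1/2$ we compare the system with one that has infinitely many servers. Let $Z$ be Poisson with mean $\Lambda/d$. Set $B(y)=1$ for $y<0$, and let $q=\E[B(n-dZ)]$.

\begin{lem}\label{lem:infinite}
If $\alpha<1/2$, then $q/(n+1)\le p\le Cn^2q$.
\end{lem}

\begin{proof}
In the stationary system, realize $Z$ as the number of past arrivals, accepted or not, whose size exceeds $d$ times their age. Then $X_d\le Z$. Also $I=n-dZ$ unless some past arrival that received fewer than $d$ servers (possibly none) has a size exceeding its age. A job's size is independent of its allocation, so the mean number of such arrivals is $\Lambda p$. Hence $q\le p+\Lambda p$.

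For the upper bound, let $\psi(y)=\exp(-\theta(y-a/2)^+)$ with $\theta=c_1a/n$, and let $V=Q+\int_I^n\psi(y)\dd y$. Then $0\le V\le Cn$, and \eqref{eq:drift} gives
\[
GV\le(1-\psi(I))\big(\Lambda g(I)-F\big)+\psi(I)\big(d(I-a)+Cn\theta\big).
\]
Choose the constant $c_1>0$ so that $Cn\theta\le a/4$. Both $a/m$ and $a^2/n$ are at least $n^c$. The term $(1-\psi(I))\Lambda g(I)$ vanishes unless $I>a/2$, so it is uniformly $o(1)$ by Lemma~\ref{lem:hyp}(b). The last bracket is at most $-1$ if $I\le3a/4$, and $n\psi(I)=o(1)$ otherwise. Since $F\ge1$ when $Q>0$,
\[
GV\le-(1-\psi(I))F-\psi(I)+o(1)\le-\tfrac12\qquad\text{on }\{Q>0\}.
\]
Test $V\ind(Q>0)$. Its drift is at most $-1/2$ on $\{Q>0\}$, and at most $Cn^2B(I)$ on $\{Q=0\}$. On the latter event $I=n-dX_d\ge n-dZ$, so $\E[B(I);Q=0]\le q$. Thus $\PP(Q>0)\le Cn^2q$, and $p\le\PP(Q>0)+q\le Cn^2q$.
\end{proof}

\begin{thm}\label{thm:light}
Let $0\le\alpha<1/2$ and $\sqrt n/\log n\le k=o(n)$. With $u=\min(k,a/d)$,
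\[
\log\frac1{P_b}\sim\log\frac1\Delta\sim J:=u\log\frac1\lambda-\frac{du^2}{2n}.
\]
\end{thm}

\begin{proof}
We have $J\ge ua/(2n)\ge\max(n^c,du^2/(2n))$, so factors polynomial in $n$ can be ignored. Put $v=u-d$. Lemma~\ref{lem:hyp}(b) and the inequality $x\le e^{x-1}$ give
\[
q\le k^d\,\E[(dZ/n)^v]\le k^d\lambda^v\,\E\big[e^{v(dZ/\Lambda-1)}\big]=k^d\lambda^v\exp\Big((1+o(1))\frac{dv^2}{2\Lambda}\Big)=e^{-(1+o(1))J}.
\]
Conversely, $q\ge\PP(Z=j)B(n-dj)$ for $j=\lceil\Lambda/d+u\rceil$. Stirling's formula gives $-\log\PP(Z=j)=du^2/(2n)+o(J)$. If $u=a/d$, then $B(n-dj)=1$ and $J\sim du^2/(2n)$. If $u=k$, then $n-dj\le a-dk$, and Lemma~\ref{lem:hyp}(d) gives
\[
-\log B(n-dj)\le-(1+o(1))\,k\log(\lambda+dk/n)=k\log(1/\lambda)-dk^2/n+o(J).
\]
In these estimates we used $\lambda\to1$ when $\alpha>0$, and $u^2/n=o(J)$ when $\alpha=0$. Hence $\log q\sim-J$, and $\log p\sim-J$ by Lemma~\ref{lem:infinite}.

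By \eqref{eq:delta}, $cp_1\le\Delta\le Cp$. It therefore suffices to show $p\le n^Cp_0$ and $p_0\le3np_1$. Lemma~\ref{lem:hyp}(c) gives $B\le n^CA_0$ on $[0,n-k]$. For larger $y$ we have $B(y)\le n^CA_0(n-k)\le n^Cp_0/\PP(I\le n-k)$, and $\PP(I\le n-k)\ge c$ by \eqref{eq:means} and Markov's inequality. This proves the first bound.

Balancing the flows into and out of $\{I=0\}$ gives $\PP(I=0)\le\PP(1\le I\le d)\le2\E[A_0(I);I\ge1]$. Since $A_0(y)\le nA_1(y)$ for $y\ge1$, the second bound follows.
\end{proof}

\subsection{Heavy traffic: where shortages occur}

For the rest of Section~\ref{sec:large} let $\alpha\ge1/2$, so that $a\le\beta\sqrt n$. Define
\[
L=\log m,\qquad w=m(L+\sqrt L),\qquad w_-=m(L-\sqrt L),\qquad R=(I-w)^+,\qquad\delta=e^{-\sqrt L/2}.
\]
Then $\delta L^j\to0$ for each fixed $j$. From $m\le\sqrt n\log n$ we get
\begin{equation}\label{eq:m}
m\le CL\sqrt n,\qquad w\le CL^2\sqrt n,\qquad m(\log n)^2\le CL^3\sqrt n .
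\end{equation}
Indeed, these bounds are clear if $m\le n^{1/4}$, and otherwise $\log n\le4L$. Lemma~\ref{lem:hyp}(d) also gives $A_0(y)\sim e^{-y/m}$ uniformly in $y\le w$.

We will show that almost all shortages occur while $I\in[w_-,w]$. The first step is a bound on the point probabilities of $I$.

\begin{lem}\label{lem:density}
Let $\alpha\ge1/2$. For any $k\le n$, we have $p\ge c/\sqrt n$, and $\PP(I=y)\le Cp$ for all $y\le n/2$.
\end{lem}

\begin{proof}
By convexity, $G(y-I)^+\ge-\ind(I\le y)\,GI+(n-y)\ind(I=y)$. The last term comes from departures, which occur at rate $n-y$ when $I=y$. Taking expectations gives, for $y\le n/2$,
\begin{equation}\label{eq:dens}
\PP(I=y)\le2dp+(2da/n)\,\PP(I\le y).
\end{equation}
By induction, $\PP(I\le y)\le2dp\,(y+1)e^{4da(y+1)/n}$. Suppose that $p\le n^{-1/2}$. Then $\E[I]\le(\beta+1)\sqrt n$, and Markov's inequality at $y=\lceil2(\beta+1)\sqrt n\rceil$ gives $1/2\le Cp\sqrt n$. So $p\ge c/\sqrt n$ in all cases. Then $a/n\le Cp$, and \eqref{eq:dens} gives the second claim.
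\end{proof}

\begin{lem}\label{lem:window}
We have $\E[B(I);I<w_-]+\E[(1+R/m)^2B(I);I>w]\le\delta p$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:density},
\begin{equation}\label{eq:upper}
\E\big[(1+I/m)^{d+1}e^{-I/m};I>w\big]\le Cp\,mL^{d+1}e^{-L-\sqrt L}+e^{-k/4}\le CpL^{d+1}e^{-\sqrt L},
\end{equation}
where $e^{-k/4}$ accounts for $I>n/2$. By Lemma~\ref{lem:hyp}(b), the second expectation in the statement is therefore $o(\delta p)$.

For the first, take $\psi(y)=\exp(-\max(y,y_0)/m)$. Since $\psi\le2A_0$ on $[0,w]$, \eqref{eq:upper} gives $\E[\psi(I)]\le Cp$. Splitting at $I=m\log n$ and at $|M|=\sqrt n\log n$, we get
\[
\E[\psi(I)I]\le Cpm\log n+1,\qquad \E[\psi(I)M]\le Cp\sqrt n\log n+1 .
\]
Also $\psi(y-d)-\psi(y+d)\le C\psi(y)/m$. Lemma~\ref{lem:rearr}, the bound $p\ge c/\sqrt n$ and \eqref{eq:m} now yield
\[
\E[\psi(I)\tilde A_0(I)]\le Cp\Big(\frac1m+\frac{(\log n)^2}{\sqrt n}\Big)\le\frac{CpL^3}m .
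\]
For $y<w_-$ we have $\psi(y)\ge e^{\sqrt L}/m$ and $\tilde A_0(y)\ge\varepsilon_0A_0(y)\ge cB(y)/L^{d-1}$. Hence $\E[B(I);I<w_-]\le CpL^{d+2}e^{-\sqrt L}=o(\delta p)$.
\end{proof}

From now on we write $s=\E[Q]$ and $t=\Lambda p_0=\E[I]-a$.

\begin{cor}\label{cor:ratio}
For $0\le i<d$ we have $p_i\sim p_0L^i/i!$. Consequently
\[
\Delta\sim\frac{L^{d-1}}{K_d}P_b,\qquad \frac st\sim\frac{dL^{d-1}}{K_d},\qquad s=\Theta(np),\qquad \sum_{i=1}^{d-2}\E[X_i]=o(s).
\]
\end{cor}

\begin{proof}
On $[w_-,w]$, Lemma~\ref{lem:hyp}(d) gives $A_i/A_0\sim L^i/i!$ uniformly. Lemma~\ref{lem:window} then gives $p\le CL^{d-1}p_0$. So values of $I$ outside this interval contribute at most $\delta p=o(p_0)$ to each $p_i$. This proves the first claim, which forces $p_0\to0$ because $p_1\le1$. The rest follows from \eqref{eq:means} and \eqref{eq:delta}.
\end{proof}

\begin{lem}\label{lem:moments}
The following bounds hold.
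\begin{enumerate}[(a)]
\item $p\le CL^{d+1}/\sqrt n$ and $\E[R^2]+\E[RF]\le Cn$.
\item $\Lambda\E[Rg(I)]=o(n)$ and $\Lambda\E[R^2g(I)]=o(nm)$.
\item $\E[(w-I)^+]=o(w)$ and $\PP(I\le w+d)=o(1+pw)$.
\end{enumerate}
\end{lem}

\begin{proof}
Test $R^2/2$, and use $RI\ge R^2$ and Lemma~\ref{lem:window}. This gives
\[
d\,\E[R^2]+\E[RF]\le d^2n+da\,\E[R]+d\,\delta m\,np .
\]
By Corollary~\ref{cor:ratio}, $np\le CL^{d-1}t\le CL^{d-1}(w+\E[R])$. By \eqref{eq:m}, the right side of the display is then at most $Cn+C\sqrt n\,\E[R]$. Hence $\E[R^2]+\E[RF]\le Cn$, and in turn $np\le CL^{d+1}\sqrt n$. This is (a).

It follows that $\delta pm\le C\delta L^{d+2}\to0$, so Lemma~\ref{lem:window} gives (b). Since $B\ge1/(2m)$ on $[0,w_-]$, the same lemma gives $\PP(I<w_-)\le2\delta pm\to0$. Part (c) now follows from $w-w_-=o(w)$ and Lemma~\ref{lem:density}.
\end{proof}

The system thus keeps about $w\sim(n/k)\log(n/k)$ servers idle. What happens next depends on whether the spare capacity $a$ exceeds $w$ by a margin of order $\sqrt n$.

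\subsection{Heavy traffic without spare capacity}

In this subsection we assume that
\begin{equation}\label{eq:H}
\alpha>\frac12,\qquad\text{or}\qquad\alpha=\frac12\ \text{ and }\ \limsup\frac k{\sqrt n\log n}<\frac1{2\beta}.
\end{equation}
Put $\gamma=d/(d-1)$ and $\Xi=I+\sum_{i=1}^{d-2}X_i$, so that $|F-(d-1)W|\le C\Xi$.

\begin{lem}\label{lem:scales}
Under \eqref{eq:H}, we have $a+w\le Ct$, $\;n\le Cst$ and $t=o(s)$. Moreover, $\E[R^2(I+F)]\le Cnt$ and $\E[R\,\Xi]=o(st)$.
\end{lem}

\begin{proof}
Corollary~\ref{cor:ratio} gives $t=o(s)$, and Lemma~\ref{lem:moments}(c) gives
\begin{equation}\label{eq:t}
t\ge w-a-o(w).
\end{equation}
If $\alpha=1/2$, then $L\sim\frac12\log n$ and $\limsup a/w<1$. So $t\ge cw\ge ca$, and $st\ge t^2\ge cn$. If $\alpha>1/2$, Lemma~\ref{lem:density} gives $\E[I]\ge c/p$, while $ap\to0$ by Lemma~\ref{lem:moments}(a). So $t\ge c/p$ and $a=o(t)$. Then $st\ge cn$, and $w\le Ct$ by \eqref{eq:t}.

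Next, test $R^3/3$. Using $\E[R]\le\E[I]\le Ct$ and Lemma~\ref{lem:moments}, we get
\[
\E[R^2(dI+F)]\le da\,\E[R^2]+\Lambda\E[R^2g(I)]+Cn\,\E[R+d]\le Cnt.
\]
Finally, $\Xi\le I+F$ and $\E[\Xi]=o(s)$. Hence $(\E[R\,\Xi])^2\le\E[R^2\Xi]\,\E[\Xi]=o(nts)=o(s^2t^2)$.
\end{proof}

The next lemma is the averaging step. It says, in a weak form, that $R$ is inversely proportional to $W$ on average.

\begin{lem}\label{lem:avg}
Under \eqref{eq:H}, for each $h\in C_c^\infty(\mathbb R)$,
\[
\E[h(W/s)\,WR]=\gamma dn\,\E[h(W/s)]+o(st).
\]
\end{lem}

\begin{proof}
Write $f=h(W/s)$ and test $fR^2/2$. The jumps of $f$ are at most $C/s$, those of $R^2/2$ are at most $C(R+d)$, and $|Gf|\le C(I+a+\Lambda A_0(I))/s+Cn/s^2$. The product rule for $G$ and Lemmas~\ref{lem:moments} and~\ref{lem:scales} give
\[
\big|\E[f\,G(R^2/2)]\big|\le\E[R^2|Gf|]+\frac{Cn}s\E[R+d]\le\frac{Cnt}s+\frac{Cn^2}{s^2}=o(n).
\]
Now $G(R^2/2)=R\,GI+Y$ with $0\le Y\le d^2n$. When $I>w+d$, jumps of size $d$ alone contribute $\frac{d^2}2\big(\Lambda(1-B(I))+dX_d\big)$ to $Y$. This quantity is always at most $d^2n$, and by \eqref{eq:means} its mean is $d^2n-o(n)$. By Lemma~\ref{lem:moments}(c),
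\[
\E|Y-d^2n|\le d^2n\,\PP(I\le w+d)+o(n)=o(n+npw)=o(st).
\]
Also, by \eqref{eq:drift} and $a\,\E[R]\le Ct^2$,
\[
\E|R\,GI+(d-1)RW|\le\Lambda\E[Rg(I)]+da\,\E[R]+C\,\E[R\,\Xi]=o(st).
\]
The three estimates together give $(d-1)\E[fWR]=d^2n\,\E[f]+o(st)$.
\end{proof}

\begin{thm}\label{thm:super}
Let $\sqrt n/\log n\le k=o(n)$ and assume \eqref{eq:H}. With $L=\log(n/k)$ and $\gamma=d/(d-1)$, define
\[
\sigma=\sqrt{\frac{K_d}{nL^{d-1}}},\qquad H(v)=\frac{\int_0^\infty x^{\gamma+1}e^{vx-x^2/2}\dd x}{\int_0^\infty x^{\gamma}e^{vx-x^2/2}\dd x}.
\]
Then
\[
P_b\sim\sigma\,H\Big(\frac{L/k-(1-\lambda)}{\sigma}\Big),\qquad\Delta\sim\frac{L^{d-1}}{K_d}P_b .
\]
\end{thm}

\begin{proof}
By Corollary~\ref{cor:ratio} only $P_b$ has to be found, and it suffices to do so along a further subsequence of any given subsequence. Since $\E[Q/s]=1$ and $\E[I]=o(s)$, we may assume that $Q/s$ and $W/s$ converge in law to the same variable $\xi\ge0$. By Lemma~\ref{lem:scales} and \eqref{eq:t}, we may also assume that
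\[
\frac{w-a}t\to b\le1,\qquad\frac{dn}{st}\to\kappa\in[0,\infty).
\]

\emph{Two identities.} Let $u$ be smooth with $u'$ of compact support, and let $U'=u$. The variable $W$ jumps by $\pm d$, at a total rate that is at most $2n$ and has mean $2n-o(n)$. Testing $sU(W/s)$ therefore gives
\begin{equation}\label{eq:Wtest}
\E\big[u(W/s)\big(I-a-\Lambda A_0(I)\big)\big]+\frac{dn}s\,\E[u'(W/s)]=o(n/s)=o(t).
\end{equation}
The mean jump rate of $Q$ is $O(s)$, so testing $sU(Q/s)$ gives
\[
\Lambda\,\E[u(Q/s)(g-dA_0)(I)]=\E[u(Q/s)F]+O(1)=(d-1)\,\E[u(Q/s)Q]+o(s).
\]
When $I\in[w_-,w]$, we have uniformly $(g-dA_0)(I)/A_0(I)\sim L^{d-1}/(d-1)!\sim(d-1)s/t$ and $|Q-W|=o(s)$. Other values of $I$ are negligible by Lemma~\ref{lem:window}, since $\delta np=o(t)$. If $u$ vanishes for large arguments, it follows that
\begin{equation}\label{eq:Qtest}
\frac\Lambda t\,\E[u(W/s)A_0(I)]\to\E[\xi u(\xi)].
\end{equation}

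\emph{The limit has mean one.} Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Put $u_K(x)=\chi(x/K)$ for $K\ge1$. Then $u_K(W/s)\le Q/(Ks)$, so \eqref{eq:Wtest} and Lemma~\ref{lem:moments}(a) give
\[
\Lambda\,\E[u_K(W/s)A_0(I)]\le\frac{\E[(w+R)Q]+Cn}{Ks}+o(t)\le\frac{Ct}K+o(t),
\]
with $C$ independent of $K$. Applying \eqref{eq:Qtest} to $1-u_K$ yields $\E[\xi]\ge1-C/K$. With Fatou's lemma, this shows that $\E[\xi]=1$.

\emph{The Stein equation.} Take $u(x)=xh(x)$ with $h\in C_c^\infty(\mathbb R)$, and divide \eqref{eq:Wtest} by $t$. Write $I-a=(w-a)+R-(w-I)^+$. The last term is negligible by Lemma~\ref{lem:moments}(c). Lemma~\ref{lem:avg} and \eqref{eq:Qtest} then give
\begin{equation}\label{eq:stein}
\E\big[\xi(b-\xi)h(\xi)+\kappa(\gamma+1)h(\xi)+\kappa\,\xi h'(\xi)\big]=0 .
\end{equation}
By Corollary~\ref{cor:ratio}, $dn/(st)\sim(n\sigma/t)^2$, so $n\sigma/t\to\sqrt\kappa$. Let $v_n=(mL-a)/(n\sigma)$ be the argument of $H$ in the theorem. Since $w-mL=o(t)$, we have $n\sigma v_n/t\to b$.

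If $\kappa=0$, then \eqref{eq:stein} forces $\xi\in\{0,b\}$ almost surely. As $\E[\xi]=1$ and $b\le1$, we get $b=1$. Thus $v_n\to\infty$ and $t\sim n\sigma v_n\sim n\sigma H(v_n)$, because $H(v)\sim v$ as $v\to\infty$.

If $\kappa>0$, the law $\mu$ of $\xi$ satisfies $\kappa(x\mu)'=(x(b-x)+\kappa(\gamma+1))\mu$ on $(0,\infty)$ in the sense of distributions. So it has there a density proportional to $x^\gamma\exp((bx-x^2/2)/\kappa)$. Integration by parts shows that this part of $\mu$ contributes zero to \eqref{eq:stein} for every $h$. Taking $h(0)\ne0$ then shows that $\mu$ has no atom at $0$. Now $\E[\xi]=1$ reads $\sqrt\kappa\,H(b/\sqrt\kappa)=1$, and again $t\sim n\sigma H(v_n)$. Since $P_b=t/\Lambda\sim t/n$, the theorem follows.
\end{proof}

\begin{remark}\label{rem:super}
If $\alpha>1/2$ and $k=\omega(\sqrt n(\log n)^{(d+1)/2})$, the argument of $H$ tends to zero, and $H(0)=\sqrt2\,\Gamma(\frac{\gamma+2}2)/\Gamma(\frac{\gamma+1}2)$. For $d=2$ this gives
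\[
P_b\sim\frac4{\sqrt{\pi n\log(n/k)}},\qquad\Delta\sim2\sqrt{\frac{\log(n/k)}{\pi n}} .
\]
\end{remark}

\subsection{The Halfin--Whitt regime with spare capacity}

We now assume that
\begin{equation}\label{eq:H2}
\alpha=\frac12,\qquad\frac k{\sqrt n\log n}\to c_*\in\Big(\frac1{2\beta},\infty\Big].
\end{equation}
Then $(a-w)/\sqrt n\to\beta_*:=\beta-1/(2c_*)>0$. The limit is described by the reflected diffusion
\begin{equation}\label{eq:sde}
\begin{aligned}
\mathrm d\bar R&=\big[d(\beta_*-\bar R)-(d-1)(\bar R+\bar S)\big]\dd\tau+d\sqrt2\dd\mathcal B+\mathrm d\ell,\\
\mathrm d\bar S&=d(\bar R-\beta_*)\dd\tau-d\sqrt2\dd\mathcal B .
\end{aligned}
\end{equation}
Here $\mathcal B$ is a standard Brownian motion and $\bar R\ge0$. The process $\ell$ is continuous and nondecreasing, and grows only when $\bar R=0$. The equation has a unique strong solution, which is a Feller process (Appendix~\ref{app:tools}).

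\begin{lem}\label{lem:unique}
The diffusion \eqref{eq:sde} has at most one stationary law.
\end{lem}

\begin{proof}
Start two solutions from two stationary laws and drive them by the same Brownian motion. The time averages of their joint laws have fixed marginals. By the Feller property, any limit point is a stationary law of the pair with these marginals. Start the pair from it, and let $\tilde R,\tilde S,\tilde\ell$ be the differences between the two solutions.

Reflection gives $\tilde R\dd\tilde\ell\le0$. Hence $\mathcal E=d\,\tilde R^2+(d-1)\tilde S^2$ satisfies $\mathrm d\mathcal E\le-2d(2d-1)\tilde R^2\dd\tau$. A stationary nonincreasing process is constant, so $\tilde R\equiv0$. Then $\tilde S$ is constant and $\mathrm d\tilde\ell=(d-1)\tilde S\dd\tau$. The common first coordinate is positive on some interval, since otherwise $\mathcal B$ would have finite variation. On that interval $\tilde\ell$ is constant. So $\tilde S=0$, and the two laws agree.
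\end{proof}

\begin{lem}\label{lem:UI}
Under \eqref{eq:H2}, the variables $(I+Q)/\sqrt n$ are uniformly integrable.
\end{lem}

\begin{proof}
Let $V=(W^+)^2+dR^2$. By \eqref{eq:drift} and $I\le w+R$,
\[
GV\le2dW^+\big(R-(a-w)\big)+2dR\big(\Lambda g(I)+d(a-R)-F\big)+Cn .
\]
Since $F\ge W^+$, $a-w\ge c\sqrt n$ and $R(a-R)\le Cn-\sqrt nR$, we get
\[
GV\le-c\sqrt{nV}+Cn+2d\Lambda Rg(I).
\]
Lemma~\ref{lem:moments}(b) then gives $\E[\sqrt V]\le C\sqrt n$. Next test $\Phi(V)$, where $\Phi'(x)=\chi(x/(Kn))$, $K\ge1$, and $\chi$ is as in the proof of Theorem~\ref{thm:super}. The jumps of $V$ are at most $C(1+\sqrt V)$. So the second-order term vanishes unless $Kn/2\le V\le3Kn$, and there it is at most $Cn$. Therefore
\[
\E\big[\sqrt{V/n};V>2Kn\big]\le C\,\PP(V\ge Kn/2)+o(1)\le C/\sqrt K+o(1),
\]
with $C$ independent of $K$. The lemma follows because $I+Q\le C(\sqrt n+\sqrt V)$.
\end{proof}

\begin{thm}\label{thm:HW}
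Let $k=o(n)$ and assume \eqref{eq:H2}. Then \eqref{eq:sde} has a unique stationary law, under which $\Psi=\E[\bar R+\bar S]/d$ lies in $(0,\infty)$, and
\[
\Delta\sim\frac{\Psi}{\sqrt n},\qquad P_b\sim\frac{K_d\,\Psi}{\sqrt n\,(\log(n/k))^{d-1}} .
\]
\end{thm}

\begin{proof}
Lemma~\ref{lem:UI} gives $s=O(\sqrt n)$. So $p=O(n^{-1/2})$ and $t=o(\sqrt n)$ by Corollary~\ref{cor:ratio}, and $\PP(I\le w+d)\to0$ by Lemma~\ref{lem:moments}(c).

Let $R_n=R/\sqrt n$ and $S_n=(W+w)/\sqrt n$. By convexity, $GR_n=\ind(I>w)\,GI/\sqrt n+Y_n$, where $Y_n\ge0$, and $Y_n=0$ when $R>d$. By \eqref{eq:drift}, Corollary~\ref{cor:ratio} and Lemmas~\ref{lem:moments} and~\ref{lem:UI}, the following relations hold with errors that vanish in $L^1$:
\begin{gather*}
Q/\sqrt n=R_n+S_n+o(1),\qquad GS_n=d(R_n-\beta_*)+o(1),\\
GR_n-Y_n=d(\beta_*-R_n)-(d-1)(R_n+S_n)+o(1).
\end{gather*}
By stationarity, the time integrals of these errors vanish in probability, uniformly on compact intervals.

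Pass to a subsequence along which $(R_n,S_n)$ converges in law to some $\mu$. The martingale part of $S_n$ has jumps $\pm d/\sqrt n$, and its predictable quadratic variation converges to $2d^2\tau$. By the martingale central limit theorem, it converges to $-d\sqrt2\,\mathcal B$. The same holds conditionally on the initial state lying in any $\mu$-continuity set of positive mass, so $\mathcal B$ is independent of the initial state.

When $I>w+d$, the arrival or departure of a job with $d$ servers leaves $R_n+S_n$ unchanged. So the martingale part of $R_n+S_n$ has mean quadratic variation at most $C\tau(\PP(I\le w+d)+p)\to0$. The martingale part of $R_n$ therefore converges jointly to $d\sqrt2\,\mathcal B$.

Write $R_n=f_n+\ell_n$, where $\ell_n(\tau)=\int_0^\tau Y_n$. Since $R_n\ge0$, and the continuous process $\ell_n$ grows only when $R_n\le d/\sqrt n$,
\[
0\le\ell_n(\tau)-\sup_{\tau'\le\tau}\big(-f_n(\tau')\big)^+\le d/\sqrt n .
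\]
Thus $(R_n,S_n)$ solves the integral form of \eqref{eq:sde}, driven by its own martingale parts, up to errors that vanish uniformly on compact intervals. By the continuity stated in Appendix~\ref{app:tools}, it converges to the solution of \eqref{eq:sde} started from $\mu$. This limit is a stationary process, so $\mu$ is a stationary law.

By Lemma~\ref{lem:unique}, $\mu$ does not depend on the subsequence. Lemma~\ref{lem:UI} then gives $s/\sqrt n\to d\,\Psi<\infty$. Also $\Psi>0$, because $s\ge cnp\ge c\sqrt n$. Now apply \eqref{eq:delta} and Corollary~\ref{cor:ratio}.
\end{proof}

\section{Asymptotic Optimality and Full System Access}\label{sec:opt}

We now combine the two ranges of sample sizes.

\begin{thm}\label{thm:iff}
Let $\alpha\ge0$ and $1\le k=o(n)$. Then $P_b\to0$ and $\E[D]\to1/d$ hold together if and only if $k\to\infty$.
\end{thm}

\begin{proof}
Suppose $k\to\infty$. Along the indices with $k<\sqrt n/\log n$, apply Theorem~\ref{thm:small}. Along the others, apply Theorem~\ref{thm:light} if $\alpha<1/2$, and Lemma~\ref{lem:moments}(a) with \eqref{eq:delta} if $\alpha\ge1/2$.

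Conversely, suppose that $k$ is constant along a subsequence and that $P_b\to0$. Then $\E[I]/n=1-\lambda+o(1)$ by \eqref{eq:means}. Convexity of $A_0$ gives $P_b\ge A_0(\E[I])=\lambda^k+o(1)$ along that subsequence, which is a contradiction.
\end{proof}

The table in the introduction also follows. Let $k=\lceil n^\alpha\log n\rceil$ and $\beta>\alpha$. The first row is Theorem~\ref{thm:small} and Remark~\ref{rem:phi}, with $\rho=\beta/\alpha$ and $\lambda^k\sim n^{-\beta}$. The second is Theorem~\ref{thm:HW} with $c_*=1$. The third is Theorem~\ref{thm:super} and Remark~\ref{rem:super}.

\begin{cor}\label{cor:full}
Let $\alpha\ge1/2$. If $k=\omega(\sqrt n\log n)$ and $k=o(n)$, then $P_b=o(n^{-1/2})$ and $\Delta=\Omega(n^{-1/2})$. If $k=n$, then $P_b=\Omega(n^{-1/2})$.
\end{cor}

\begin{proof}
For limited access, the bound on $P_b$ follows from Theorem~\ref{thm:HW} if $\alpha=1/2$. If $\alpha>1/2$, it follows from Theorem~\ref{thm:super}, which gives $P_b\le C(\sigma+L/k)$. The bound on $\Delta$ follows from Lemma~\ref{lem:density} and Corollary~\ref{cor:ratio}.

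For $k=n$, at most one job holds fewer than $d$ servers in steady state \cite[Lemma~2]{GMGM}. Indeed, such a job leaves no server idle, and $I$ then remains a multiple of $d$ until the job departs. So $p-p_0\le d/\Lambda$ by \eqref{eq:means}, and Lemma~\ref{lem:density} gives $p_0\ge c/\sqrt n$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have analyzed the greedy scheme with exponential job sizes, fixed $d\ge2$ and $k=o(n)$. It is asymptotically optimal exactly when the sample size diverges. We found the leading terms of the blocking probability and of the excess response time, with two exceptions. For $\alpha<1/2$ and $k=\Omega(\sqrt n)$, we found only their logarithms to leading order. For $\alpha=1/2$ and $k\sim\sqrt n\log n/(2\beta)$, our lemmas give the ratio $\Delta/P_b$, but determine each quantity only up to a power of $\log n$.

Resolving that critical window is a natural next step, as is the transition to full access when $k$ is proportional to $n$. It would also be useful to know which other job size distributions admit an inequality like Lemma~\ref{lem:rearr}.

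\appendix

\section{Tail Bounds}\label{app:tail}

\begin{proof}[Proof of Lemma~\ref{lem:hyp}]
(a) Making one more server idle cannot reduce the number of idle servers in the sample, so $A_0$ and $B$ are nonincreasing. The difference $A_0(y)-A_0(y+1)=\binom{n-y-1}{k-1}/\binom nk$ is nonincreasing in $y$, which gives convexity for every $k$. For $y\ge i$ with $A_i(y+1)>0$,
\[
\frac{A_i(y+1)}{A_i(y)}=\frac{(y+1)(n-y-k+i)}{(y+1-i)(n-y)} .
\]
This ratio is at most one exactly when $k(y+1)\ge i(n+1)$, which holds for $y\ge dm$.

(b) Any $j$ given positions of the sample are all busy with probability at most $(1-y/n)^j$. Taking $j=k$ gives the first bound, and a union bound with $j=k-d$ gives the second. For the third, choose which $i\le y$ idle servers are sampled:
\[
A_i(y)\le\binom yi\Big(\frac kn\Big)^i\Big(1-\frac{y-i}{n-i}\Big)^{k-i}\le z^ie^{-(y-i)(k-i)/n}\le z^ie^{2i-z}.
\]

(c) This follows by cancelling factorials in the definition of $A_i$.

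(d) We have $A_0(y)=\prod_{j=0}^{k-1}(1-y/(n-j))$. The logarithm of each factor differs from $\log(1-y/n)$ by $O(yk/n^2)$, while $|\log(1-y/n)|\ge y/n$. This proves the first claim. The other two follow from (c).
\end{proof}

\begin{proof}[The tail of $M$ in Lemma~\ref{lem:rearr}]
The process $X_i$ jumps by $\pm1$ at total rate at most $2n$. The exponential supermartingale and the inequality $e^x-1-x\le x^2$ for $|x|\le1$ give
\[
\E[e^{\theta M_i}]\le\exp\Big(2n\theta^2\int_{-\infty}^0e^{2i\tau}\dd\tau\Big)\le e^{n\theta^2},\qquad|\theta|\le1 .
\]
Also $|M_i|\le n$, because $M_i$ is the difference of two quantities in $[0,n]$. Chernoff's bound with $\theta=\pm x/(2n)$ gives $\PP(|M_i|>x)\le2e^{-x^2/(4n)}$ for all $x\ge0$. A union bound over $i$ finishes the proof.
\end{proof}

\section{Standard Tools for Diffusion Limits}\label{app:tools}

We use the martingale central limit theorem \cite[Theorem~7.1.4]{EK} in the following form. Consider martingales that start at zero and whose jumps are bounded by constants tending to zero. Suppose that their predictable quadratic variations are continuous, and converge in probability to $v^2\tau$ for each $\tau$. Then the martingales converge weakly to $v$ times a standard Brownian motion.

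The Skorokhod map sends a c\`adl\`ag path $f$ with $f(0)\ge0$ to the path $\tau\mapsto f(\tau)+\sup_{\tau'\le\tau}(-f(\tau'))^+$. It is $2$-Lipschitz in the supremum norm on each compact interval, and the drift in \eqref{eq:sde} is affine. Replace the two Brownian terms in \eqref{eq:sde} by arbitrary c\`adl\`ag driving paths, with reflection defined by this map. Picard iteration then gives a unique solution. By Gronwall's inequality, on each compact interval it is a Lipschitz function of the initial state and the driving paths. In particular, the diffusion \eqref{eq:sde} is Feller, and so is a pair of its solutions driven by the same Brownian motion.

\end{document}
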